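# Omitted Return Factors and Cross-sectional Dependence in Idiosyncratic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idiosyncratic volatilities can co-move merely because the return factor model that defines them omits factors. This paper separates that explanation from common volatility shocks using high frequency data, with no bound on the number of omitted factors. The tool is a curvature tensor. For two stocks, it is the covariation of their idiosyncratic variances minus the quadratic variation of their idiosyncratic covariance. Omitted factors with unrelated volatilities contribute zero curvature, and nonpositive curvature if their loadings are stochastic. Up to boundary cases, we characterize all the covariance processes that such factors can generate. We then show that omitted factors do not lower the number of latent volatility factors that can be identified. Whatever the omitted factors are, $N$ stocks generically identify $r$ latent volatility factors when $(N-r)^2>N+r$. This is Ledermann's bound for a correctly specified model, and it cannot be improved. We provide estimators and tests.

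## 1 Introduction

The Idiosyncratic Volatility (IdioVol) of a stock is the variance left after removing its exposure to a chosen set of return factors. The IdioVols of different stocks move together (Herskovic, Kelly, Lustig and Van Nieuwerburgh, 2016). Kalnina and Tewou (2024), henceforth KT, develop high frequency estimators of this dependence and find an average correlation of 0.35 among S&P 100 stocks.

Such a number has two readings. Different sources of risk may share volatility shocks. Alternatively, the list of return factors may be incomplete. The variance of an omitted factor enters the IdioVol of every stock exposed to it (Chen and Petkova, 2012), so IdioVols can co-move even if no two sources of risk have related volatilities. Herskovic et al. and KT argue against the second reading because idiosyncratic returns are nearly uncorrelated. An example in Section 2 shows that this evidence is not sufficient.

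This paper asks what can be learned about common volatility when the number of omitted return factors is unrestricted. It may far exceed the number of stocks, so the factors cannot be estimated and removed. There are three main results.

First, one part of the volatility of volatility, which we call its curvature, is unaffected by the factor-specific volatility shocks of any number of omitted factors. This yields a t-test for each pair of stocks.

Second, we find the full testable content of the omitted factor explanation: the spot volatility of volatility must lie in an explicit convex cone. When it stays inside that cone, we construct omitted factors that reproduce the observed prices path by path. Zero curvature is the whole content for two or three stocks, but not for four.

Third, suppose there are $r$ latent volatility factors. Without omitted return factors, recovering their contribution is classical factor analysis, with $N$ nuisance parameters. With omitted return factors, the nuisance has dimension $\binom{N+3}{4}$. We prove that the identification bound is nevertheless the same, for every configuration of the omitted factors.

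The paper is related to several literatures. Principal component methods such as Kong (2018) remove a few pervasive factors from a large panel. Identification through heteroskedasticity (Sentana and Fiorentini, 2001; Lewis, 2021) and fourth-order source separation (De Lathauwer, Castaing and Cardoso, 2007) recover the shocks' loadings, and for that they bound the number of shocks. The observation that independent sources produce sums of fourth powers comes from the latter literature. A fourth cumulant of returns is always fully symmetric, however. The volatility of volatility need not be, and its asymmetric part is what we use.

Our third result extends the theorem of Bekker and ten Berge (1997) that factor analysis is generically identified below the bound of Ledermann (1937). Algebraically, it is a uniqueness theorem for the Gauss equation of submanifold geometry, which explains the word curvature. The case $r=1$ is the classical Beez–Killing theorem. The extension by Allendoerfer (1939) requires $r\le N/3$, so for KT's 104 stocks it reaches 34 factors, while ours reaches 90. Berger, Bryant and Griffiths (1983) prove rigidity in higher codimension for generic second fundamental forms. Such results do not cover our problem, where only the diagonal entries are generic.

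For inference we use KT's central limit theorem, which builds on Vetter (2015). The paper is theoretical and contains no data analysis.

Section 2 presents the model. Section 3 contains the identification results. Sections 4 and 5 give the estimators and their asymptotic properties. All proofs are in the Appendix.

## 2 Model and Quantities of Interest

Let $Y=(S^\top,F^\top)^\top$ collect the log-prices of $N\ge2$ stocks and of the observed return factors on $[0,T]$. Both $Y$ and its positive definite spot covariance matrix $C$ are Itô semimartingales. As in KT, the betas are $\beta_t=C_{SF,t}C_{F,t}^{-1}$. The continuous martingale part of the idiosyncratic return is $dZ_t=dS^c_t-\beta_t\,dF^c_t$, with spot covariance matrix

$$C_{Z,t}=C_{S,t}-C_{SF,t}C_{F,t}^{-1}C_{FS,t}.\tag{1}$$

Its entries are $C_{ZjZs}$, and its diagonal entries $C_{Zj}$ are the IdioVols.

**Definition (Omitted Factor Model, O-FM($r$)).** For some finite $K$ and constant vectors $b_k\in\mathbb R^N$ and $\gamma_k\in\mathbb R^r$,

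$$dZ_t=\sum_{k=1}^K b_k\sqrt{v_{k,t}}\,dW_{k,t},\qquad dv_{k,t}=\gamma_k^\top d\Pi_t+dv^{resid}_{k,t}.$$

The $W_k$ are independent Brownian motions, and $\Pi$ and the $v_k$ are semimartingales with

$$[v_k^{resid},\Pi]^c=0,\qquad [v_k^{resid},v_l^{resid}]^c=0\quad(k\ne l).$$

The first $N$ shocks are stock-specific, so $b_k=e_k$ for $k\le N$. The others are omitted return factors.

The process $\Pi$ holds $r$ latent IdioVol factors. None of $K$, $b_k$, $\gamma_k$, $v_k$ or $\Pi$ is known, and leverage effects are unrestricted. O-FM(0) is the hypothesis that omitted return factors explain all the dependence in IdioVols. Some restriction on the omitted volatilities is needed for this hypothesis to have content, since otherwise $Z$ itself could be called a vector of omitted factors.

The next model allows time-varying loadings, and arbitrary dependence within groups of $\nu$ factors.

**Definition (Stochastic Loadings Model, SL-FM($\nu$)).** For some finite $K$, $dZ_t=\sum_{k=1}^K B_{k,t}\,dW_{k,t}$. The $W_k$ are independent $\nu$-dimensional Brownian motions and the $B_k$ are $N\times\nu$ semimartingales. For $k\neq l$, the entries of $B_k$ have zero continuous covariation with those of $B_l$.

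Let $p=N(N+1)/2$. The volatility of volatility is the $p\times p$ matrix

$$\mathcal T=[\operatorname{vech}C_Z,\operatorname{vech}C_Z]^c_T=\int_0^T\overline C_t\,dt,\qquad \mathcal T_{gh,js}=[C_{ZgZh},C_{ZjZs}]^c_T .$$

KT measure IdioVol dependence with the entries $\mathcal T_{jj,ss}$. We define the **curvature** of a symmetric $p\times p$ matrix by

$$\mathcal R(\mathcal T)_{ghjs}=\mathcal T_{gj,hs}-\mathcal T_{gs,hj},$$

and call the matrix **flat** if its curvature is zero. The entry that belongs to a pair of stocks is

$$\kappa_{js}=\mathcal R(\mathcal T)_{jsjs}=[C_{Zj},C_{Zs}]^c_T-[C_{ZjZs},C_{ZjZs}]^c_T.\tag{2}$$

For a symmetric matrix $E$, write $\langle E\rangle=\operatorname{vech}(E)\operatorname{vech}(E)^\top$. In O-FM($r$), let $\Lambda=[\Pi,\Pi]^c_T$ and

$$A_m=\sum_{k=1}^K(\Lambda^{1/2}\gamma_k)_m\,b_kb_k^\top,\qquad \Phi=\sum_{m=1}^r\langle A_m\rangle .\tag{3}$$

We call $\Phi$ the **common part** of $\mathcal T$. The ratio $\Phi_{jj,ss}/\mathcal T_{jj,ss}$ is the share of IdioVol covariation due to common volatility shocks. It is KT's measure $Q^{\textit{IdioVol-FM}}$, now for latent factors.

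**Example.** Take two stocks and two omitted factors with loadings $(1,\pm1)^\top/\sqrt2$. Let $v_1,\dots,v_4$ be independent copies of a stationary Cox–Ingersoll–Ross process. Then

$$C_{Zj}=v_j+\tfrac12(v_3+v_4),\qquad C_{Z1Z2}=\tfrac12(v_3-v_4).$$

By the ergodic theorem, as $T$ grows, KT's correlation of idiosyncratic returns tends to $0$ and their correlation of IdioVols tends to $1/3$. In KT's Table 2, pairs with absolute return correlation below 0.005 have an average IdioVol correlation of 0.30. That pattern therefore does not rule out omitted factors. They show in the fluctuations of $C_{Z1Z2}$, even when they leave no trace in its average level.

## 3 Identification

### 3.1 Restrictions Implied by Omitted Factors

**Theorem 1.**

*(i) In O-FM($r$), $\mathcal T-\Phi$ is positive semidefinite and flat. Hence $\mathcal R(\mathcal T)=\mathcal R(\Phi)$, and in O-FM(0) every $\kappa_{js}$ is zero.*

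*(ii) In SL-FM($\nu$), for every set $J$ of stocks,*

$$\sum_{j,s\in J}[C_{Zj},C_{Zs}]^c_T\le\nu\sum_{j,s\in J}[C_{ZjZs},C_{ZjZs}]^c_T.\tag{4}$$

*In particular, SL-FM(1) implies $\kappa_{js}\le0$.*

*(iii) Suppose O-FM(0) holds for $Y^c$ in place of $Z$. Then again $\kappa_{js}=0$. If there is one observed return factor, also*

$$[C_{Zj},C_F]^c_T=\int_0^TC_{F,t}^2\,d[\beta_j,\beta_j]^c_t.\tag{5}$$

*If SL-FM(1) holds for $Y^c$, both statements hold with "$\le$".*

If only the stock-specific variances load on $\Pi$, part (i) gives $\kappa_{js}=[v_j,v_s]^c_T$ for $j\ne s$. The curvature is then exactly the covariation of the true stock-specific variances, although these variances are not observed.

Part (ii) bounds from below the size of the largest group of dependent factors. Suppose 104 IdioVols had equal quadratic variations and correlations of 0.35, and the idiosyncratic covariances had no quadratic variation. Then some group would need more than 37 factors.

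Part (iii) lets the observed factors be imperfect proxies, made of the same shocks as the stocks. It bears on KT's finding that IdioVols load on market volatility. Without shared volatility shocks, such a loading must be matched by variation in betas.

### 3.2 The Full Testable Content

Let $\mathcal K_0$ be the convex cone generated by the matrices $\langle bb^\top\rangle$, $b\in\mathbb R^N$. Let $\mathcal K_1$ be the one generated by $\langle bc^\top+cb^\top\rangle$, $b,c\in\mathbb R^N$.

**Theorem 2.** *Consider either O-FM(0) with $\mathcal K=\mathcal K_0$, or SL-FM(1) with $\mathcal K=\mathcal K_1$.*

*(i) If the model holds, then almost surely $\overline C_t\in\mathcal K$ for almost every $t$.*

*(ii) Conversely, suppose $C_Z$ is continuous and stays in a compact set of positive definite matrices, and $\overline C_t$ stays in a compact subset of the relative interior of $\mathcal K$. Then the same process $Z$ satisfies the model on an extension of the probability space, with shocks orthogonal to $F$.*

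*(iii) For $N\le3$, the relative interior of $\mathcal K_0$ is the set of flat positive definite matrices. For each $N\ge4$, some flat positive definite matrix lies outside $\mathcal K_0$. For $N=2$, $\mathcal K_1$ is the set of positive semidefinite matrices with $\mathcal R_{1212}\le0$.*

Under the conditions of part (ii), no test of the model has power above its size, even if prices are observed continuously. For two stocks, the sign of the spot curvature thus settles the question. Zero is compatible with constant loadings, a negative value with stochastic loadings, and a positive value with neither.

As in KT, dependence here means quadratic covariation. The construction in part (ii) uses the fact that the models leave the finite variation parts of volatilities unrestricted.

### 3.3 Latent IdioVol Factors

Separate the stock-specific shocks in (3) from the omitted factors:

$$A_m=\operatorname{diag}(\Gamma_{1m},\dots,\Gamma_{Nm})+M_m,\qquad m=1,\dots,r.\tag{6}$$

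Here $\Gamma$ has rows $\gamma_j^\top\Lambda^{1/2}$, $j\le N$. Since $K$ is unrestricted, the $M_m$ can be any symmetric matrices.

We call a positive semidefinite $\Phi$ of rank $r$ **regular** if two conditions hold:

- No other positive semidefinite matrix of rank at most $r$ has the same curvature.
- $\mathcal R$ is injective on the tangent space at $\Phi$ of the manifold of positive semidefinite matrices of rank $r$.

By Theorem 1(i), the first condition is global identification. No O-FM with fewer than $r$ IdioVol factors generates $Z$, and every O-FM($r$) that does has common part $\Phi$, whatever its $K$ and its loadings. The second is the rank condition needed for inference.

**Theorem 3.** *Let $1\le r<N$, and define $\Phi=\sum_m\langle A_m\rangle$ by (6).*

*(i) Suppose $(N-r)^2>N+r$. For every choice of symmetric $M_1,\dots,M_r$, the matrix $\Phi$ has rank $r$ and is regular for Lebesgue almost every $\Gamma$.*

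*(ii) Suppose $(N-r)^2<N+r$ and all $M_m=0$. For almost every $\Gamma$, a continuum of positive semidefinite matrices of rank $r$ have the curvature of $\Phi$.*

*(iii) If $N=3$, $r=1$ and $\det A_1\ne0$, then $\Phi$ is regular.*

The matrix $\Lambda$ is random. If it is almost surely nonsingular and its law is held fixed, Fubini's theorem turns part (i) into almost sure regularity for almost every $(\gamma_1,\dots,\gamma_N)$.

Part (iii) is the Beez–Killing case, and it has a closed form. The entries of the curvature are the $2\times2$ minors of $A_1$, so the adjugate $\Psi=\operatorname{adj}A_1$ is observable. For example, $\Psi_{11}=\kappa_{23}$ and $\Psi_{12}=\mathcal T_{13,23}-\mathcal T_{12,33}$. Then

$$\Phi=\langle\operatorname{adj}\Psi\rangle/\det\Psi.\tag{7}$$

We do not treat the other cases with $(N-r)^2=N+r$.

## 4 Estimation

Prices are observed at intervals of length $\Delta_n$, and $N$ is fixed. Following KT, let

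$$\widehat C_i=\frac1{k_n\Delta_n}\sum_{l=0}^{k_n-1}\Delta^n_{i+l}Y(\Delta^n_{i+l}Y)^\top1_{\{\|\Delta^n_{i+l}Y\|\le u_n\}}.$$

Let $\hat c_i$ be the result of applying (1) to $\widehat C_i$, and put $\hat\lambda_i=\hat c_{i+k_n}-\hat c_i$. Let $I_i$ be the indicator that $\|\widehat C_{i+k_n}-\widehat C_{i-k_n}\|$ and $\|\widehat C_{i+2k_n}-\widehat C_i\|$ are both below $u_n'$. Applied to the entries of (1), KT's AN estimator is

$$\widehat{\mathcal T}_{gh,js}=\frac3{2k_n}\sum_{i=k_n+1}^{[T/\Delta_n]-3k_n+1}\Big(\hat\lambda_{i,gh}\hat\lambda_{i,js}-\frac2{k_n}(\hat c_{i,gj}\hat c_{i,hs}+\hat c_{i,gs}\hat c_{i,hj})\Big)I_i .$$

With the superscript $(js)$ denoting the $2\times2$ submatrix of a pair, the implied estimator of (2) is

$$\hat\kappa_{js}=\frac3{2k_n}\sum_i\Big(\det\hat\lambda_i^{(js)}+\frac2{k_n}\det\hat c_i^{(js)}\Big)I_i .$$

From now on, regard $\mathcal R(\cdot)$ as a vector of $N^2(N^2-1)/12$ linearly independent entries. Let $\widehat V$ estimate the asymptotic covariance matrix of $\mathcal R(\widehat{\mathcal T})$, as described below. Define

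$$J_r=\min_{\Phi'}\ \Delta_n^{-1/2}\,\mathcal R(\widehat{\mathcal T}-\Phi')^\top\widehat V^{-1}\mathcal R(\widehat{\mathcal T}-\Phi').\tag{8}$$

The minimum is over positive semidefinite $\Phi'$ of rank at most $r$ with $\operatorname{tr}\Phi'\le1+|\operatorname{tr}\widehat{\mathcal T}|$. Let $\widehat\Phi$ be a measurable minimizer. No omitted factor is estimated at any stage.

## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption 1.** KT's Assumptions 1 and 2 hold. In particular, price jumps have activity index $a<1/2$, volatility jumps have finite activity, and the diffusion coefficient of $C$ is a continuous Itô semimartingale. The tuning parameters are $k_n=\theta\Delta_n^{-1/2}$, $u_n\asymp\Delta_n^{\varpi}$ and $u'_n\asymp\Delta_n^{\varpi'}$, with

$$0<\varpi'<\min(\tfrac12-a,\tfrac18),\qquad \frac{2\varpi'+9}{4(5-a)}<\varpi<\frac12 .$$

Under this assumption, KT's Theorem 1 states that $\Delta_n^{-1/4}(\widehat{\mathcal T}-\mathcal T)$ converges stably in law to a centered mixed normal limit. For a symmetric $p\times p$ matrix $X$, their formula for the asymptotic variance of $\operatorname{tr}(X\widehat{\mathcal T})$ becomes

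$$\int_0^T\Big(\frac{12}{\theta^3}\operatorname{tr}(X\Xi_tX\Xi_t)+\frac6\theta\operatorname{tr}(X\Xi_tX\overline C_t)+\frac{151\theta}{70}\operatorname{tr}(X\overline C_tX\overline C_t)\Big)dt,\tag{9}$$

where $\Xi_{gh,js}=C_{ZgZj}C_{ZhZs}+C_{ZgZs}C_{ZhZj}$. Their Theorem 2 gives a consistent estimator of the asymptotic covariance matrix. (In its second display, the coefficient $6/\theta$ should read $6/\theta^2$, in agreement with its third display.) We write $V$ for the implied asymptotic covariance matrix of $\mathcal R(\widehat{\mathcal T})$, and $\widehat V$ for its estimator.

### 5.2 Asymptotic Distribution

**Theorem 4.** *Under Assumption 1, $V$ is almost surely positive definite, and*

$$\Delta_n^{-1/4}\widehat V^{-1/2}\mathcal R(\widehat{\mathcal T}-\mathcal T)\xrightarrow{L}N(0,I).\tag{10}$$

*Suppose also that O-FM($r$) holds, and that $\Phi$ almost surely has rank $r$ and is regular. This is automatic for $r=0$. Let the columns of $D$ be a basis of the tangent space at $\Phi$, and let $G=\mathcal RD$. Then*

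$$\Delta_n^{-1/4}(\widehat\Phi-\Phi)\xrightarrow{L\text{-}s}MN\big(0,D(G^\top V^{-1}G)^{-1}D^\top\big),$$

*and $J_r$ is asymptotically chi-squared with $\binom{p-r+1}2-\binom{N+3}4$ degrees of freedom. Moreover, $\hat r=\min\{r':J_{r'}\le\log(1/\Delta_n)\}$ equals $r$ with probability tending to one.*

### 5.3 Tests

Let $t_{js}$ be $\hat\kappa_{js}$ divided by its standard error. By Theorems 1 and 4, the two-sided t-test of O-FM(0) has asymptotic size $\alpha$. The test that rejects for large positive $t_{js}$ has asymptotic level at most $\alpha$ under SL-FM(1), and it is consistent on the event $\kappa_{js}>0$. Inequality (4) is linear in $\mathcal T$ and is tested in the same way.

The statistic $J_0$ tests all the curvature restrictions jointly. The statistic $J_r$ tests whether $r$ latent IdioVol factors suffice. None of the critical values depends on the number of omitted factors.

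## 6 Conclusion

Small correlations of idiosyncratic returns do not show that IdioVol dependence reflects common volatility shocks. Positive curvature does rule out omitted factors with unrelated volatilities and loadings, however many there are. With constant loadings, the curvature also identifies the common part of the dependence, up to the bound that applies when the return model is correct. Whether the dependence found by KT has positive curvature is an empirical question that these tests can answer.

# Appendix

Section A sets up notation and Section B states two lemmas. Sections C–F prove the theorems. Section G proves the lemmas.

## A Notation for Proofs

Let $\mathcal P_i$ be the space of homogeneous polynomials of degree $i$ in $x_1,\dots,x_N$. Identify a vector $u$ with the linear form $\sum_j u_jx_j$. An element $f\in\mathcal P_2$ acts linearly on symmetric matrices through $(x_jx_s)(E)=E_{js}$, so that $(uy)(E)=u^\top Ey$.

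A symmetric $p\times p$ matrix $\mathcal S$ is then a bilinear form on $\mathcal P_2$, with $\mathcal S(x_gx_h,x_jx_s)=\mathcal S_{gh,js}$. In particular, $\langle E\rangle(f,f')=f(E)f'(E)$. The curvature is the four-linear form

$$\mathcal R(\mathcal S)(u,w,y,z)=\mathcal S(uy,wz)-\mathcal S(uz,wy).$$

It vanishes exactly when $\mathcal S(uy,wz)$ is symmetric in all four arguments. Therefore

$$\mathcal S\text{ is flat}\iff\mathcal S(f,f')=\ell(ff')\text{ for a linear functional }\ell\text{ on }\mathcal P_4.\tag{A.1}$$

The flat matrices form a space of dimension $\binom{N+3}4$. Hence $\mathcal R$ has rank $\binom{p+1}2-\binom{N+3}4=N^2(N^2-1)/12$.

For $\mathcal U\subset\mathcal P_2$, let $\mathcal U^2$ be the span of the products of two elements of $\mathcal U$. The tangent space at $\Phi$ in Section 3.3 consists of the forms that vanish on $\ker\Phi\times\ker\Phi$. Its dimension is $\binom{p+1}2-\binom{p-r+1}2$.

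A property of points of $\mathbb C^d$ is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds at almost every real point. We use the following consequence of Chevalley's theorem on constructible sets.

**(F)** A property expressed by polynomial equations, inequations and quantifiers over $\mathbb C$ is generic if it holds on a nonempty Euclidean open set.

Finally, put $q=N-r$. The condition $(N-r)^2>N+r$ is equivalent to $\binom{q+1}2>N$.

## B Auxiliary Lemmas

The first lemma is a version of the decomposition used by Nash (1954).

**Lemma B1.** *Let $\mathcal C$ be a compact subset of the relative interior of the convex cone generated by a set $\mathcal G\subset\mathbb R^d$. There are $g_1,\dots,g_K\in\mathcal G$ with the same span as $\mathcal G$, and smooth positive functions $\psi_k$ on a relative neighborhood of $\mathcal C$, such that $x=\sum_k\psi_k(x)g_k$ on that neighborhood. Any finitely many given elements of $\mathcal G$ can be included among the $g_k$.*

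**Lemma B2.** *Suppose $1\le r<N$ and $\binom{q+1}2>N$. There is a real $N\times r$ matrix $\Gamma$ of rank $r$ with the following properties. Let the columns of $H$ be a basis of $\ker\Gamma^\top$, and let $h_1^\top,\dots,h_N^\top$ be the rows of $H$.*

*(a) The matrices $h_jh_j^\top$ are linearly independent.*

*(b) Let $J\subset\{1,\dots,N\}$, and let $D$ be a complex diagonal matrix such that $(\Gamma\Gamma^\top)_{JJ}-D$ has a kernel of dimension at least $q$. Then $J=\{1,\dots,N\}$ and $D=0$.*

## C Proof of Theorem 1

(i) We have $C_Z=\sum_kv_kb_kb_k^\top$ and $[v_k,v_l]^c_T=\gamma_k^\top\Lambda\gamma_l+1_{\{k=l\}}\tau_k$, where $\tau_k=[v^{resid}_k,v_k^{resid}]_T^c\ge0$. Hence

$$\mathcal T=\Phi+\sum_k\tau_k\langle b_kb_k^\top\rangle.\tag{C.1}$$

The entries $b_{kg}b_{kh}b_{kj}b_{ks}$ of $\langle b_kb_k^\top\rangle$ are symmetric in $g,h,j,s$, so the sum is flat.

(ii) We have $C_Z=\sum_kB_kB_k^\top$. Let $\mu$ be the sum of the continuous quadratic variations of all entries of all the $B_k$. Write the density of $[\operatorname{vec}B_k,\operatorname{vec}B_k]^c$ with respect to $\mu$ as $\sum_i\operatorname{vec}(D_{ki})\operatorname{vec}(D_{ki})^\top$. Itô's formula and the orthogonality of the groups give

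$$\mathcal T=\int_0^T\sum_{k,i}\langle E_{ki,t}\rangle\,d\mu_t,\qquad E_{ki}=B_kD_{ki}^\top+D_{ki}B_k^\top.\tag{C.2}$$

The model is inherited by subsets of stocks, so let $J$ contain all of them. Let $P$ be the orthogonal projection onto the range of $B_k$. Since $(I-P)E_{ki}(I-P)=0$,

$$(\operatorname{tr}E_{ki})^2=(\operatorname{tr}PE_{ki})^2\le\nu\sum_{j,s}(E_{ki})_{js}^2$$

by the Cauchy–Schwarz inequality. Summing and integrating gives (4). For $\nu=1$ and $J=\{j,s\}$, it reduces to $\kappa_{js}\le0$. The argument parallels the Schmidt number bound of Terhal and Horodecki (2000).

(iii) Let $u_j$ be the $j$th column of $(I_N,-\beta)^\top$. The derivative of $C\mapsto C_{ZjZs}$ in direction $E$ is $u_j^\top Eu_s$. With one factor, whose coordinate vector is $e$, the derivatives of $C_F$ and $\beta_j$ are $e^\top Ee$ and $u_j^\top Ee/C_F$. As above, the density of the continuous quadratic variation of $C$ is a nonnegative combination of terms $\langle E\rangle$ with $E=bc^\top+cb^\top$. In O-FM(0), $c$ is proportional to $b$. For any vectors $u,w$,

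$$(u^\top Eu)(w^\top Ew)-(u^\top Ew)^2=-\big((u^\top b)(w^\top c)-(w^\top b)(u^\top c)\big)^2 .$$

Take $(u,w)=(u_j,u_s)$ and $(u,w)=(u_j,e)$, and integrate using Itô's formula. ∎

## D Proof of Theorem 2

**Part (i).** The matrices $bb^\top$ form a closed set. So do the matrices $bc^\top+cb^\top$, which are the symmetric matrices with at most one positive and at most one negative eigenvalue. Each cone is thus generated by a compact set of matrices of trace one, and is closed. By (C.1) and (C.2) applied to subintervals, $\int_s^t\overline C_u\,du\in\mathcal K$ for all $s<t$. Lebesgue's differentiation theorem gives the claim.

**Part (ii).** We build small factors that carry the whole martingale part of $C_Z$. Reflection keeps them small, and what remains has finite variation.

*Step 1: directions.* The cone $\mathcal K$ consists of positive semidefinite matrices and contains a positive definite one. Its relative interior therefore consists of positive definite matrices, and $\overline C_t^{-1}$ is bounded. Lemma B1 gives

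$$\overline C_t=\sum_{k=1}^K\psi_k(\overline C_t)\langle E_k\rangle,\qquad E_k=b_kc_k^\top+c_kb_k^\top,$$

where $c_k=b_k/2$ if $\mathcal K=\mathcal K_0$. For $\varepsilon>0$ and $x\in[-\varepsilon^3,\varepsilon^3]^K$, put

$$B_k(x_k)=\varepsilon b_k+\varepsilon^{-1}x_kc_k,\qquad E_k(x_k)=\frac{d}{dx_k}\big(B_kB_k^\top\big)=E_k+2\varepsilon^{-2}x_kc_kc_k^\top .$$

Then $B_k=O(\varepsilon)$ and $E_k(x_k)=E_k+O(\varepsilon)$.

Define the linear map $L(x)s=\sum_ks_k\langle E_k(x_k)\rangle$. Its values lie in the span of $\mathcal K$, and for small $\varepsilon$ it is onto that span. With $^+$ denoting the Moore–Penrose inverse, set

$$s_t(x)=\psi(\overline C_t)+L(x)^+\big(\overline C_t-L(x)\psi(\overline C_t)\big).$$

Then $L(x)s_t(x)=\overline C_t$. The correction term is $O(\varepsilon)$. So for a small fixed $\varepsilon$, the entries of $s_t(x)$ are bounded, bounded away from zero, and Lipschitz in $x$, uniformly in $(t,\omega)$. Let $\phi_t(x)$ be the $p\times K$ matrix with columns $\sqrt{s_{k,t}(x)}\operatorname{vech}E_k(x_k)$. It satisfies $\phi\phi^\top=\overline C_t$ and $\phi^+=\phi^\top\overline C_t^{-1}$.

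*Step 2: dynamics.* Let $\mathcal M$ be the martingale part of $\operatorname{vech}C_Z$. Extend the space by an independent $K$-dimensional Brownian motion $W'$. Consider the system

$$dy_t=\operatorname{diag}(s_t(x_t))^{1/2}d\widetilde W_t,\qquad d\widetilde W_t=\phi_t(x_t)^+d\mathcal M_t+\big(I-\phi_t(x_t)^+\phi_t(x_t)\big)dW'_t,$$

where $y_0=0$ and $x_k$ is the Skorokhod reflection of $y_k$ in $[-\varepsilon^3,\varepsilon^3]$.

The reflection map is nonanticipative and Lipschitz in the supremum norm. It changes a continuous path by a continuous path of finite variation (Kruk et al., 2007). The equation for $y$ therefore has functional Lipschitz coefficients, and it has a unique solution (Protter, 2005, Theorem V.7).

Since $\phi^+\phi$ is an orthogonal projection, $d[\widetilde W,\widetilde W]_t=I\,dt$. Hence $[x_k,x_l]=0$ for $k\ne l$. By Itô's formula, the martingale part of $\operatorname{vech}\sum_kB_kB_k^\top$ is $\int\phi\,d\widetilde W=\mathcal M$.

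*Step 3: the remainder.* By Step 2, $Q=C_Z-\sum_kB_kB_k^\top$ is continuous and of finite variation. It is within $O(\varepsilon^2)$ of $C_Z$, so for small $\varepsilon$ it stays in a compact set of positive definite matrices. Lemma B1 gives $Q_t=\sum_l\psi'_l(Q_t)b_l'b_l'^\top$, with $e_1,\dots,e_N$ among the $b'_l$.

Let $\sigma_t$ have columns $B_k(x_{k,t})$ and $\psi'_l(Q_t)^{1/2}b'_l$. Then $\sigma\sigma^\top=C_Z$. Columns of the second type have finite variation, so any two distinct columns have zero covariation. With a further independent Brownian motion $W''$, define

$$dW=\sigma^+dZ+(I-\sigma^+\sigma)\,dW''.$$

By Lévy's theorem $W$ is a standard Brownian motion. It is orthogonal to $F$ because $Z$ is, and $dZ=\sigma\,dW$. This is SL-FM(1). If $\mathcal K=\mathcal K_0$, each column of $\sigma$ is a positive scalar process times a constant vector, which gives O-FM(0).

**Part (iii).** Under (A.1), $\langle bb^\top\rangle$ corresponds to evaluation at $b$. Since $\mathcal K_0$ is closed, it is the dual of the cone of nonnegative quartics (see Reznick, 1992). Its relative interior consists of the $\ell$ that are positive on every nonzero nonnegative quartic. A flat matrix is positive definite exactly when $\ell$ is positive on every nonzero sum of squares.

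By Hilbert (1888), every nonnegative quartic form is a sum of squares if and only if $N\le3$. This proves the first claim. For $N\ge4$, separate a nonnegative quartic $f$ from the closed cone of sums of squares. This gives an $\ell$ that is nonnegative on squares, with $\ell(f)<0$. Adding a small multiple of the standard Gaussian expectation makes it positive definite and keeps $\ell(f)<0$.

For $N=2$, we have $\mathcal R(\langle E\rangle)_{1212}=\det E$, and $E$ has the form $bc^\top+cb^\top$ exactly when $\det E\le0$. So every element of $\mathcal K_1$ has nonpositive curvature.

For the converse we use a rotation, as in Sturm and Zhang (2003). Let $\mathcal S=\sum_{m=1}^3\langle E_m\rangle$ have curvature $\kappa\le0$. The quadratic form $a\mapsto\det\sum_ma_mE_m$ on $\mathbb R^3$ has trace $\kappa$. Hence there is an orthonormal basis $a^1,a^2,a^3$ on which it equals $\kappa/3$. Then $\mathcal S=\sum_i\langle\sum_ma^i_mE_m\rangle\in\mathcal K_1$. ∎

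## E Proof of Theorem 3

**Part (i).** Steps 1–4 work over $\mathbb C$, with no complex conjugation. For an $r$-tuple $A$ of symmetric matrices, let $\mathcal R_A$ be the curvature of $\sum_m\langle A_m\rangle$:

$$\mathcal R_A(u,w,y,z)=\sum_m\big((u^\top A_my)(w^\top A_mz)-(u^\top A_mz)(w^\top A_my)\big).$$

Let $\mathcal L(A,u)=\{y:u^\top A_my=0\text{ for all }m\}$, which has dimension at least $q$. Call a $q$-dimensional subspace $\mathcal L\subset\mathbb C^N$ a *null plane* of $(A,u)$ if

$$\mathcal R_A(u,w,y,z)=0\quad\text{for all }y,z\in\mathcal L\text{ and all }w.\tag{E.1}$$

Every $q$-dimensional subspace of $\mathcal L(A,u)$ is a null plane, and the null planes depend on $A$ only through its curvature. We show that there is generically only one null plane. The curvature then reveals $\mathcal L(A,u)$, and these spaces determine $\Phi$.

Let $\Gamma_0$ be the matrix of Lemma B2. Put $\Sigma=\Gamma_0\Gamma_0^\top$ and $\mathcal L_0=\ker\Gamma_0^\top=\ker\Sigma$. Let $A^0$ be given by (6) with $\Gamma=\Gamma_0$ and all $M_m=0$. Let $\mathbf 1$ be the vector of ones.

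*Step 1: the only null plane of $(A^0,\mathbf 1)$ is $\mathcal L_0$.* With $w=e_j$, (E.1) reads

$$(\Sigma y)_jz_j=(\Sigma z)_jy_j\qquad(y,z\in\mathcal L).\tag{E.2}$$

Let $J$ be the set of coordinates that do not vanish identically on $\mathcal L$. For $j\in J$, choose $z\in\mathcal L$ with $z_j=1$ and put $d_j=(\Sigma z)_j$. Then $(\Sigma y)_j=d_jy_j$ for all $y\in\mathcal L$. Vectors in $\mathcal L$ are supported on $J$, so $\Sigma_{JJ}-\operatorname{diag}(d)$ has a kernel of dimension at least $q$. By Lemma B2(b), $J$ contains all coordinates and $d=0$. Hence $\mathcal L=\mathcal L_0$.

*Step 2: uniqueness persists near $(A^0,\mathbf 1)$.* Parametrize the planes near $\mathcal L_0$ as graphs of linear maps $\varphi$ from $\mathcal L_0$ into a fixed complement. Since $\Sigma\mathcal L_0=0$, the linearization of (E.2) at $\varphi=0$ is

$$(\Sigma\varphi y)_jz_j=(\Sigma\varphi z)_jy_j\qquad(y,z\in\mathcal L_0).$$

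No $h_j$ is zero, so no coordinate vanishes on $\mathcal L_0$. As in Step 1, it follows that $\Sigma\varphi y=\operatorname{diag}(d)y$ on $\mathcal L_0$ for some vector $d$. Multiplying on the left by $H^\top$ gives $\sum_jd_jh_jh_j^\top=0$. By Lemma B2(a), $d=0$. Thus $\varphi y\in\mathcal L_0$ for all $y$, and $\varphi=0$.

The equations (E.1) therefore have an injective derivative in $\varphi$ at this point. So there is a neighborhood of $\mathcal L_0$ in which they have at most one solution, for all $(A,u)$ near $(A^0,\mathbf 1)$. The complement of that neighborhood in the Grassmannian is compact. By Step 1 and continuity, it contains no solution when $(A,u)$ is close enough. Hence the following holds near $(A^0,\mathbf 1)$.

**(P1)** The pair $(A,u)$ has exactly one null plane.

*Step 3: a spanning property.* If no coordinate of $u$ is zero, then $\mathcal L(A^0,u)$ consists of the vectors $y$ with $y_j=w_j/u_j$, $w\in\mathcal L_0$. It has dimension $q$, and for such $y$,

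$$uy=\sum_jw_jx_j^2+\sum_{i\ne j}\frac{u_i}{u_j}w_jx_ix_j .$$

The functions $1$ and $u_i/u_j$, $i\ne j$, are linearly independent. So as $u$ ranges over real vectors, these products span the space $\mathcal U_0$ generated by all $x_ix_j$, $i\ne j$, and all $\sum_jw_jx_j^2$, $w\in\mathcal L_0$. Finitely many real vectors $u^1,\dots,u^I$ suffice.

We check that $\mathcal U_0^2=\mathcal P_4$. Boij and Conca (2018) make a similar computation in four variables.

- A monomial with no exponent above two is a product of two monomials of the form $x_ix_j$, $i\ne j$.
- By Lemma B2(a), $h_i$ and $h_j$ are linearly independent for $i\neq j$. So some $w\in\mathcal L_0$ has $w_i=1$ and $w_j=0$. Modulo the preceding monomials, $x_ix_j\sum_lw_lx_l^2$ equals $x_i^3x_j$.
- Modulo the preceding monomials, the square of $\sum_j(h_j^\top a)x_j^2$ equals $\sum_j(h_j^\top a)^2x_j^4$. By Lemma B2(a), these span all the $x_j^4$ as $a$ varies.

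Let $\mathcal U_A$ be the span of the products $u^iy$ with $i\le I$ and $y\in\mathcal L(A,u^i)$. The spaces $\mathcal L(A,u^i)$ vary continuously near $A^0$, so the following holds near $A^0$.

**(P2)** Every $\mathcal L(A,u^i)$ has dimension $q$, and $\mathcal U_A^2=\mathcal P_4$.

*Step 4: arbitrary omitted factors.* Fix $M=(M_1,\dots,M_r)$, and write $A(\Gamma)$ for (6). Properties (P1) and (P2) are unchanged when $A$ is multiplied by a nonzero scalar. Moreover,

$$t^{-1}A(t\Gamma_0)=A^0+t^{-1}M\to A^0\qquad(t\to\infty).$$

So for large $t$, both properties hold for all $(\Gamma,u)$ in a neighborhood of $(t\Gamma_0,\mathbf 1)$. By (F), they are generic in $(\Gamma,u)$. Consequently, for almost every real $\Gamma$, (P2) holds, and (P1) holds for a dense set of real $u$.

*Step 5: conclusion.* Fix such a $\Gamma$ and let $A=A(\Gamma)$. By (P2) the $A_m$ are linearly independent, so $\Phi$ has rank $r$.

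Let $\Phi'=\sum_{m\le r}\langle A'_m\rangle$ have the same curvature as $\Phi$. For $u$ as in (P1), every $q$-dimensional subspace of $\mathcal L(A,u)$ or of $\mathcal L(A',u)$ is the unique null plane. Hence $\mathcal L(A',u)=\mathcal L(A,u)$. Let $u$ tend to $u^i$, where $\mathcal L(A,\cdot)$ is continuous by (P2). This gives $\mathcal L(A,u^i)\subset\mathcal L(A',u^i)$.

It follows that $\mathcal U_A$ lies in the kernels of both $\Phi$ and $\Phi'$. By (A.1) and (P2), a flat form that vanishes on $\mathcal U_A\times\mathcal U_A$ is zero. Applied to $\Phi-\Phi'$, this gives $\Phi'=\Phi$. Applied to a flat element of the tangent space at $\Phi$, it gives the rank condition.

**Part (ii).** When all $M_m=0$, we have $\Phi_{jj,ss}=(\Gamma\Gamma^\top)_{js}$, and the other entries of $\Phi$ vanish. Changing the diagonal of $\Gamma\Gamma^\top$ adds a combination of the flat matrices $\langle e_je_j^\top\rangle$ to $\Phi$.

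The positive semidefinite $N\times N$ matrices of rank $r$ form a manifold of dimension $Nr-\binom r2$. Under the stated inequality, this exceeds $\binom N2$. For almost every $\Gamma$, the map to the off-diagonal entries has constant rank near $\Gamma\Gamma^\top$. Its fiber through that point therefore has positive dimension.

**Part (iii).** For a $3\times3$ matrix, $\det\operatorname{adj}A_1=(\det A_1)^2$ and $\operatorname{adj}\operatorname{adj}A_1=(\det A_1)A_1$. This proves (7), for $A_1$ and for any matrix with the same $2\times2$ minors. The formula is a smooth left inverse of $\mathcal R$ on the manifold near $\Phi$, which gives the rank condition. ∎

## F Proof of Theorem 4

The matrix $\Xi_t$ is the covariance matrix of $\operatorname{vech}(\xi\xi^\top)$ for $\xi\sim N(0,C_{Z,t})$, so it is positive definite. For $X\ne0$, the first term of (9) is thus positive, and the other two are nonnegative. Hence $V$ is positive definite. Stable convergence and $\widehat V\xrightarrow{\mathbb P}V$ give (10).

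By Theorem 1(i), $\operatorname{tr}\Phi\le\operatorname{tr}\mathcal T$, so $\Phi$ is feasible in (8) with probability tending to one. Also,

$$\xi_n:=\mathcal R(\widehat{\mathcal T}-\Phi)=\mathcal R(\widehat{\mathcal T}-\mathcal T)=O_p(\Delta_n^{1/4}).$$

Comparing the criterion at $\widehat\Phi$ and at $\Phi$ gives $\mathcal R(\widehat\Phi-\Phi)=O_p(\Delta_n^{1/4})$. Along any subsequence on which $\widehat{\mathcal T}$ and $\widehat V$ converge almost surely, $\widehat\Phi$ is bounded. Its limit points have rank at most $r$ and the curvature of $\Phi$. By regularity they equal $\Phi$, so $\widehat\Phi$ is consistent.

With probability tending to one, $\widehat\Phi$ therefore has rank $r$ and the trace constraint is slack. On the manifold,

$$\widehat\Phi-\Phi=Dz_n+O_p(\|\widehat\Phi-\Phi\|^2)$$

for some vector $z_n$. Since $G$ has full column rank, $\widehat\Phi-\Phi=O_p(\Delta_n^{1/4})$. The tangent space at $\widehat\Phi$ converges to the one at $\Phi$, so the first-order condition yields

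$$z_n=(G^\top V^{-1}G)^{-1}G^\top V^{-1}\xi_n+o_p(\Delta_n^{1/4}).$$

This gives the limit law of $\widehat\Phi$. It also shows that $J_r$ is, up to $o_p(1)$, the squared norm of the projection of $\Delta_n^{-1/4}V^{-1/2}\xi_n$ onto the orthogonal complement of the range of $V^{-1/2}G$. By Section A, that complement has dimension $\binom{p-r+1}2-\binom{N+3}4$. Stable convergence gives the chi-squared limit.

Finally, let $r'<r$. The positive semidefinite matrices with rank at most $r'$ and trace at most $2+\operatorname{tr}\mathcal T$ form a compact set. By regularity, none of them has the curvature of $\Phi$. So with probability tending to one, $\Delta_n^{1/2}J_{r'}$ exceeds a positive random variable that does not depend on $n$. Since $J_r=O_p(1)$, the estimator $\hat r$ is consistent. ∎

## G Proofs of Auxiliary Lemmas

### G.1 Proof of Lemma B1

Work in the span of $\mathcal G$. Cover $\mathcal C$ by the interiors of finitely many simplices contained in the cone. Each vertex is a nonnegative combination of finitely many elements of $\mathcal G$. Let $g_1,\dots,g_K$ list all these elements together with the prescribed ones, and let $Ls=\sum_ks_kg_k$.

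Every $x_0\in\mathcal C$ is interior to the cone generated by the $g_k$. So $x_0-\delta\sum_kg_k$ lies in that cone for some $\delta>0$, and $x_0=Ls_0$ with all entries of $s_0$ positive. The map $x\mapsto s_0+L^+(x-x_0)$ is a smooth positive solution of $Ls=x$ near $x_0$. A smooth partition of unity combines these local solutions. ∎

### G.2 Proof of Lemma B2

It suffices to show that (a) and (b) are generic in $\Gamma\in\mathbb C^{N\times r}$. Note that $q\ge2$.

*Step 1.* We show that generically $\Gamma$ has rank $r$, (a) holds, and some nonsingular symmetric $X$ satisfies $h_j^\top Xh_j=0$ for all $j$.

The vectors $h=e_a\pm\mathrm ie_b\in\mathbb C^q$, $a\ne b$, satisfy $h^\top h=0$ and span $\mathbb C^q$. Their matrices $hh^\top$ span the symmetric matrices of trace zero, a space of dimension $\binom{q+1}2-1\ge N$. Choose a basis of $\mathbb C^q$ among these vectors. Extend it to a list $h_1,\dots,h_N$ of such vectors with the $h_jh_j^\top$ linearly independent.

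If the columns of $\Gamma$ are a basis of $\ker H^\top$, the claim holds with $X=I$. Under a small perturbation of $\Gamma$, the $N$ linear equations for $X$ remain independent, so they have a solution near $I$. Now apply (F).

*Step 2: proper subsets $J$.* Let $\mathcal Y_{J,s}$ be the Zariski closure of the set of off-diagonal parts of complex symmetric $J\times J$ matrices of rank at most $s$. Suppose $q\le|J|<N$, and put $s=|J|-q$, so that $s<r$. Symmetric matrices of corank at least $q$ have codimension $\binom{q+1}2>|J|$. Therefore

$$\dim\mathcal Y_{J,s}\le\binom{|J|+1}2-\binom{q+1}2<\binom{|J|}2 .$$

Suppose that $\mathcal Y_{J,r}\subset\mathcal Y_{J,s}$. Then $\mathcal Y_{J,s}+\mathcal Y_{J,1}\subset\mathcal Y_{J,s+1}\subset\mathcal Y_{J,s}$. By iteration, $\mathcal Y_{J,s}$ contains every off-diagonal part, which contradicts the dimension bound.

So for generic $\Gamma$, the off-diagonal part of $(\Gamma\Gamma^\top)_{JJ}$ lies outside $\mathcal Y_{J,s}$. This excludes every proper subset $J$ in (b).

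*Step 3: the full set.* This is the complex version of the theorem of Bekker and ten Berge (1997). We prove it with the stress matrix argument of Connelly (2005).

Let $g(\Gamma)$ be the off-diagonal part of $\Gamma\Gamma^\top$, and let $\mathcal Y$ be the Zariski closure of the image of $g$. For generic $\Gamma$, the point $g(\Gamma)$ is a smooth point of $\mathcal Y$, and the image of the differential $dg_\Gamma$ is the whole tangent space there.

Suppose $\Gamma\Gamma^\top-D$ has rank at most $r$. It equals $\Gamma'\Gamma'^\top$ for some complex $N\times r$ matrix $\Gamma'$. Since $g(\Gamma')=g(\Gamma)$, the image of $dg_{\Gamma'}$ is contained in that of $dg_\Gamma$.

With $X$ from Step 1, the matrix $\Omega=HXH^\top$ has zero diagonal and satisfies $\Omega\Gamma=0$. Its pairing with $dg_\Gamma(\Theta)$ is $2\operatorname{tr}(\Theta^\top\Omega\Gamma)=0$. It therefore also annihilates the image of $dg_{\Gamma'}$, which means $\Omega\Gamma'=0$. Because $HX$ has full column rank, $H^\top\Gamma'=0$. Hence

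$$DH=(\Gamma\Gamma^\top-\Gamma'\Gamma'^\top)H=0 .$$

No row of $H$ is zero, so $D=0$. ∎
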